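# Adaptive estimation of linear functionals over arbitrary collections of solid sets in commuting Hilbert scales

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Adaptive estimation, Hilbert scales, inverse problems, linear functionals, minimax risk, optimal recovery.

**Abstract**

A linear functional is to be estimated from indirect white noise observations of intensity $\varepsilon$, with a prescribed accuracy on each member of a collection of solution sets. We assume that the sets are solid with respect to one orthogonal decomposition of the space, and that the operator satisfies a two-sided link condition for the same decomposition. The collection need not be finite or nested, and its members need not be convex. We show that a $\chi^2$ modulus determines the best attainable risks up to a factor $O(\ln n)$, where $n$ is the number of components outside which the signal is below the noise level. For dyadically solid subsets of a fixed ball of positive smoothness in $d$ commuting Hilbert scales, this factor is $O(\ln\ln\varepsilon^{-1})$. For functionals of geometric growth, such as point evaluation, we also find the exact order of the price of adaptation over all normalized balls with monotone dyadic weights inside a fixed, sufficiently smooth ball. This order is $(\ln\varepsilon^{-1})^{\max\{1,d/2\}}$.

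## 1 Introduction

Let $X$ be a real separable Hilbert space and let $A$ be a bounded injective linear operator on $X$. An unknown element $x\in X$ is observed through

$$y_\varepsilon(\phi)=\langle Ax,\phi\rangle+\varepsilon\xi(\phi),\qquad \phi\in X, \tag{1}$$

where $\xi$ is a centered Gaussian process with covariance $\langle\phi,\psi\rangle$. The quantity of interest is the value of a linear functional $\ell_f(x)=\langle f,x\rangle$. For an estimate $T$ and a solution set $W\subset X$ put

$$\mathcal R[T;W]=\sup_{x\in W}\mathbb E_x|T-\ell_f(x)|^2,\qquad \mathcal R^*[W]=\inf_T\mathcal R[T;W].$$

Dependence on $\varepsilon$ is suppressed in the notation. Suppose that every member of a collection $\mathcal W$ of solution sets is assigned a target accuracy $r(W)>0$. The extent to which all targets can be met at once is measured by

$$C^*(\mathcal W,r)=\inf_T\sup_{W\in\mathcal W}\frac{\mathcal R[T;W]}{r^2(W)}. \tag{2}$$

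When $r^2(W)=\mathcal R^*[W]$, we write $C^*(\mathcal W)$ and call it the *price of adaptation*.

For one convex set, the minimax risk is given up to constants by a modulus of continuity (Ibragimov and Has'minskii (1984), Donoho (1994)). Lepskii (1990) and Brown and Low (1996) showed that adaptation can cost a logarithmic factor. Goldenshluger and Pereverzev (2000, 2003) constructed estimates that lose no more than such a factor over the balls of a Hilbert scale. Their constructions use a family of regularized estimates ordered by a single parameter. Selection rules for multivariate smoothness, where there is no such order, were developed by Goldenshluger and Lepski (2008) and Klutchnikoff (2014).

The closest general theory is that of Cai and Low (2005). It describes adaptation between two convex sets by a two-point modulus, and extends under further conditions to finite and to nested collections. For finite unions of convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2020) obtained bounds that lose the logarithm of the *number of sets*. For unions of coordinate subspaces of $\mathbb R^n$ this logarithm can be of order $n$. Sharp results beyond the two-point theory are known for sparsity classes: see Collier, Comminges and Tsybakov (2017), Collier, Comminges, Tsybakov and Verzelen (2018), and Xie and Huang (2025).

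Our aim is to determine (2) for collections of any size and without any ordering. We require that the sets be *solid*, that is, closed under shrinking the components of $x$ in a fixed orthogonal decomposition to which $A$ is linked. For $t\ge1$ define the *mixture modulus*

$$\Omega(W,t)=\sup\Big\{\int\ell_f\,d\rho:\ \iint \exp\big(\varepsilon^{-2}\langle Ax,Ax'\rangle\big)\,d\rho(x)\,d\rho(x')\le e^t\Big\}, \tag{3}$$

where $\rho$ ranges over finitely supported probability measures on $W$. For convex $W$, Jensen's inequality reduces (3) to the classical modulus $\sup\{\ell_f(x):x\in W,\ \|Ax\|\le\varepsilon\sqrt t\}$. Assume that $r_0=\inf_{W\in\mathcal W}r(W)>0$, and put

$$r_j=2^jr_0,\qquad W_j=\bigcup\{W\in\mathcal W:r(W)\le r_j\},\qquad \Gamma=\sup_{j\ge1}\frac{\Omega(W_j,j)}{r_j}. \tag{4}$$

Our main result, Theorem 4.1, states that

$$\tfrac14\Gamma^2\le C^*(\mathcal W,r)\le c\,\Gamma^2\ln(4n),$$

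where $n$ is the number of components outside which the signal is below the noise level. Within a fixed ball of positive smoothness in several commuting Hilbert scales, decomposed dyadically, the two sides differ by $O(\ln\ln\varepsilon^{-1})$.

The left inequality is the familiar comparison of a mixture with $x=0$. The new assertion is that, for solid sets, this one comparison always gives nearly the right answer. We prove it by deriving a deterministic stability estimate from (3) and applying the residual method. This extends the link between statistical estimation and optimal recovery to nonconvex solid sets.

Our second result, Theorem 5.1, shows that mixtures are needed even for Hilbert balls. Under a growth condition on the functional, the price of adaptation over monotone dyadic weights in $d$ scales has exact order $(\ln\varepsilon^{-1})^{\max\{1,d/2\}}$. Every subcollection of polynomial size has price $O(\ln\varepsilon^{-1})$. Thus one logarithm suffices for one or two scales, but not for three or more, and no comparison of two balls reveals this.

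Section 2 contains the assumptions and a reduction to a sequence model. The stability estimate is proved in Section 3, and the adaptive estimator is constructed in Section 4. Monotone weights are treated in Section 5.

## 2 Formulation and assumptions

Let $\{P_k\}_{k\in I}$ be a finite or countable family of nonzero, mutually orthogonal projections that sum to the identity. A nonempty set $W\subset X$ is *solid* if

$$x\in W,\quad \|P_kx'\|\le\|P_kx\|\ \text{ for all }k\quad\Longrightarrow\quad x'\in W.$$

Arbitrary unions of solid sets are solid.

**Example 1** (a). Let $L_1,\dots,L_d$ be self-adjoint operators with spectra in $[1,\infty)$ and commuting spectral measures. Each generates a Hilbert scale. For $k\in\mathbb N_0^d$, let $P_k$ be their joint spectral projection for $\prod_i[2^{k_i},2^{k_i+1})$, zero projections being omitted. All balls

$$W(w)=\Big\{x:\sum_kw_k^2\|P_kx\|^2\le1\Big\}$$

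are solid. The weights

$$v_k=M^{-1}2^{\mu\max_ik_i},\qquad \mu>0,\ M>0, \tag{5}$$

describe isotropic smoothness $\mu$. For $d=1$ they give, up to equivalence of norms, the balls of Goldenshluger and Pereverzev (2000). The weights $\max_i2^{\mu_ik_i}$ and $2^{\sum_i\mu_ik_i}$ describe anisotropic and mixed smoothness.

(b). Let the $P_k$ be the coordinate projections in $\mathbb R^n$. For any family of index sets, the vectors supported in some member of the family form a solid set.

**Assumption 1** *There are bounded positive numbers $\alpha_k$ and a constant $D\ge1$ such that $\Lambda=\sum_k\alpha_kP_k$ satisfies*

$$D^{-1}\|\Lambda x\|\le\|Ax\|\le D\|\Lambda x\|,\qquad x\in X.$$

The operator $A$ need not commute with the $P_k$. The representer $f$ may be a generalized element. It is specified by components $f_k\in P_kX$, and $\ell_f(x)=\sum_k\langle f_k,P_kx\rangle$.

**Assumption 2** *(i) Every $W\in\mathcal W$ is solid, and the series for $\ell_f$ converges absolutely on it. (ii) There is a set $K\subset I$ of $n\ge1$ indices such that*

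$$\sum_{k\notin K}\alpha_k^2\|P_kx\|^2\le\varepsilon^2\qquad\text{for all }x\in W,\ W\in\mathcal W.$$

In Example 1(a), suppose that all sets lie in the fixed ball $W(v)$. Then (ii) holds with $K=\{k:\max_ik_i\le c\ln\varepsilon^{-1}\}$, so that $n=O(\ln^d\varepsilon^{-1})$.

Choose unit vectors $e_k\in P_kX$ with $f_k=\|f_k\|e_k$, and put

$$\theta_k=\frac{\alpha_k\langle x,e_k\rangle}{D\varepsilon},\qquad g_k=\frac{D\varepsilon\|f_k\|}{\alpha_k}.$$

Then $\ell_f(x)=\langle g,\theta\rangle$. Let $\Theta(W)$ be the image of $W$ under $x\mapsto\theta$. Absolute values, inequalities, maxima and minima of vectors are understood coordinatewise. If $W$ is solid, then so is $\Theta(W)$: together with $\theta$ it contains every $\theta'$ with $|\theta'|\le|\theta|$.

Call $\iint e^{\langle\theta,\theta'\rangle}d\rho\,d\rho$ the *energy* of a finitely supported probability measure $\rho$ on a set $\Theta$. Let $\Omega^\circ(\Theta,t)$ be the supremum of $\int\langle g,\theta\rangle d\rho$ over such measures of energy at most $e^t$. For solid $\Theta$,

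$$\Omega^\circ(\Theta,\kappa t)\le\sqrt\kappa\,\Omega^\circ(\Theta,t),\qquad\kappa\ge1. \tag{6}$$

To see this, divide $\theta$ by $\sqrt\kappa$ and apply Jensen's inequality to $z\mapsto z^{1/\kappa}$. The same inequality holds for $\Omega$.

**Lemma 2.1** *Let Assumptions 1 and 2(i) hold. From (1) and independent randomization one can generate*

$$Y_k=\theta_k+\xi_k,\qquad k\in I, \tag{7}$$

*with independent standard normal $\xi_k$. Moreover, $\Omega^\circ(\Theta(W),t)\le D^2\Omega(W,t)$.*

**Proof** By Assumption 1 there is an operator $R$ with $RA=\Lambda$ and $\|R\|\le D$. The variables $y_\varepsilon(R^*e_k)/(D\varepsilon)$ have means $\theta_k$, and their covariance is dominated by the identity. Adding independent Gaussian variables with the complementary covariance gives (7).

For $\theta\in\Theta(W)$, the element $x(\theta)=D^{-1}\varepsilon\sum_k\alpha_k^{-1}\theta_ke_k$ belongs to $W$, and $\ell_f(x(\theta))=D^{-2}\langle g,\theta\rangle$. The linear map $U\theta=\varepsilon^{-1}Ax(\theta)$ is a contraction. Therefore, for every integer $m\ge0$,

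$$\iint\langle U\theta,U\theta'\rangle^m d\rho\,d\rho=\Big\|U^{\otimes m}\!\int\theta^{\otimes m}d\rho\Big\|^2\le\iint\langle\theta,\theta'\rangle^m d\rho\,d\rho.$$

Divide by $m!$ and sum. It follows that the image under $x(\cdot)$ of a measure of energy at most $e^t$ is admissible in (3). □

Averaging an estimate over the auxiliary randomization does not increase its risk. We may therefore construct estimates from (7).

## 3 The mixture modulus and a stability estimate

We begin with the lower bound. It is the constrained risk argument of Brown and Low (1996) applied to a mixture; compare Ingster and Suslina (2003) and Cai and Low (2004).

**Lemma 3.1** *For every estimate $T$, set $W$ and $t\ge1$,*

$$\Omega(W,t)\le\mathcal R[T;W]^{1/2}+e^{t/2}(\mathbb E_0T^2)^{1/2}.$$

**Proof** The double integral in (3) equals $\mathbb E_0p_\rho^2$, where $p_\rho$ is the density of $\int\mathbb P_x\,d\rho$ with respect to $\mathbb P_0$. Write

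$$\int\ell_f\,d\rho=\int\mathbb E_x[\ell_f(x)-T]\,d\rho+\mathbb E_0[Tp_\rho]$$

and apply the Cauchy–Schwarz inequality to both terms. □

A solid set contains $0$. Taking point masses and $t=1$ in Lemmas 2.1 and 3.1, we obtain for solid $W$

$$\omega(W):=\sup\{\langle g,\theta\rangle:\theta\in\Theta(W),\ \|\theta\|\le1\}\le3D^2\,\mathcal R^*[W]^{1/2}. \tag{8}$$

The next theorem is the main step toward the converse of Lemma 3.1. It provides a seminorm that controls the functional on differences of solutions, and in which white noise is small.

**Theorem 3.1** *Let $\Theta\subset\mathbb R^n$ be solid, $g\in\mathbb R_+^n$ and $t\ge1$. Let $\Delta$ be a positive number with $\Omega^\circ(\Theta,t)\le\Delta$, and put $\mathcal L=\ln(4n)$. Then there is a seminorm $N$ on $\mathbb R^n$ such that*

$$|\langle g,\theta-\theta'\rangle|\le N(\theta-\theta')+14\Delta,\qquad\theta,\theta'\in\Theta, \tag{9}$$

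$$N(z)\le10\Delta t^{-1/2}\|z\|,\qquad z\in\mathbb R^n, \tag{10}$$

$$\mathbb EN(\xi)\le28\Delta\sqrt{\mathcal L}, \tag{11}$$

*where $\xi$ is a standard normal vector.*

Turning a $\chi^2$ lower bound into an estimator by duality is the theme of Polyanskiy and Wu (2019), who treat convex models. The conditioning in Step 2 below is in the spirit of dependent random choice (Fox and Sudakov (2011)). Combining linear estimates in pairs, as in Step 5, follows Goldenshluger and Lepski (2008).

**Proof** Fix $\theta^1,\dots,\theta^m\in\Theta$. Let $a$ be a random index in $\{1,\dots,m\}$ that may depend on $\xi$ in an arbitrary way, and let $\pi$ be its law. In Steps 1–3 we construct vectors $\psi^a\ge0$ suited to this joint distribution. Indices with $\pi_a=0$ are assigned $\psi^a=0$ and are ignored in these steps.

*Step 1: an extremal mixture.* Choose vectors $0\le\eta^a\le|\theta^a|$ that maximize

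$$F=\sum_a\pi_a\langle g,\eta^a\rangle-\frac\Delta t\ln Z,\qquad Z=\sum_{a,b}\pi_a\pi_be^{\langle\eta^a,\eta^b\rangle}\ge1.$$

A maximum exists by compactness. It is nonnegative, since $F=0$ when all $\eta^a$ vanish. By solidity, every $\eta^a$ belongs to $\Theta$. If $\ln Z=\kappa t$ with $\kappa>1$, then (6) gives $F\le(\sqrt\kappa-\kappa)\Delta<0$, which is impossible. Hence $Z\le e^t$ and $\sum_a\pi_a\langle g,\eta^a\rangle\le\Delta$.

The gradient of $F$ with respect to $\eta^a$ is $\pi_a(g-\psi^a)$, where

$$\psi^a=\frac{2\Delta}{tZ}\sum_b\pi_b\,e^{\langle\eta^a,\eta^b\rangle}\eta^b\ge0.$$

At the maximum, $\psi_i^a<g_i$ implies $\eta_i^a=|\theta_i^a|$, and $\psi_i^a>g_i$ implies $\eta_i^a=0$. Consequently

$$\sum_a\pi_a\langle(g-\psi^a)_+,|\theta^a|\rangle\le\Delta,\qquad\sum_a\pi_a\langle\psi^a,\eta^a\rangle\le\Delta. \tag{12}$$

*Step 2: representation by short words.* For a word $\sigma=(i_1,\dots,i_s)$ of length $|\sigma|=s\ge0$ in the alphabet $\{1,\dots,n\}$, write $\eta^a_\sigma=\eta^a_{i_1}\cdots\eta^a_{i_s}$. Since $e^{\langle\eta^a,\eta^b\rangle}=\sum_\sigma\eta^a_\sigma\eta^b_\sigma/|\sigma|!$, the formula

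$$Q(a,b,\sigma)=\frac{\pi_a\pi_b\,\eta^a_\sigma\,\eta^b_\sigma}{Z\,|\sigma|!}$$

defines a probability distribution. Given $(a,b)$, the length $|\sigma|$ is Poisson with mean $\langle\eta^a,\eta^b\rangle$. Given $\sigma$, the indices $a$ and $b$ are independent and identically distributed.

Put $h_\sigma=\mathbb E_Q[\eta^b\mid\sigma]$, with $h_\sigma=0$ for words of probability zero. Conditional independence gives

$$\pi_a\psi^a=\frac{2\Delta}t\sum_\sigma Q(a,\sigma)\,h_\sigma. \tag{13}$$

The two properties of $Q$, together with the second inequality in (12), give

$$\mathbb E_Q|\sigma|=\mathbb E_Q\|h_\sigma\|^2=\mathbb E_Q\langle\eta^a,\eta^b\rangle=\frac t{2\Delta}\sum_a\pi_a\langle\psi^a,\eta^a\rangle\le\frac t2. \tag{14}$$

In particular,

$$\sum_a\pi_a\|\psi^a\|\le\frac{2\Delta}t\,\mathbb E_Q\|h_\sigma\|\le\sqrt2\,\Delta t^{-1/2}. \tag{15}$$

*Step 3: the noise.* Extend $Q$ by drawing $\xi$ from its original conditional law given $a$, conditionally independently of $(b,\sigma)$. Put $\zeta_\sigma=\langle h_\sigma,\xi\rangle/\|h_\sigma\|$, with $0/0=0$, and

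$$\Psi(\xi)=\sum_\sigma(2n)^{-|\sigma|}\exp(\zeta_\sigma^2/4).$$

Under the original law $\xi$ is standard normal, so $\mathbb E\Psi\le2\sqrt2$. By Jensen's inequality,

$$\mathb E_Q\big[\ln\Psi-\langle\eta^a,\eta^b\rangle\big]\le\ln\mathbb E_Q\big[\Psi e^{-\langle\eta^a,\eta^b\rangle}\big]=\ln\frac{\mathbb E\Psi}Z\le\ln(2\sqrt2).$$

Every word satisfies $\zeta_\sigma^2\le4|\sigma|\ln(2n)+4\ln\Psi$. Hence, by (14),

$$\mathbb E_Q\zeta_\sigma^2\le2t\ln(2n)+2t+4\ln(2\sqrt2)\le8t\mathcal L.$$

Now (13), (14) and the Cauchy–Schwarz inequality yield

$$\mathbb E|\langle\psi^a,\xi\rangle|\le\frac{2\Delta}t\,\mathbb E_Q\big[\|h_\sigma\|\,|\zeta_\sigma|\big]\le4\Delta\sqrt{\mathcal L}. \tag{16}$$

*Step 4: removing the dependence on the random index.* For $\psi=(\psi^1,\dots,\psi^m)\in(\mathbb R_+^n)^m$ put

$$H_a(\psi,z)=\langle(g-\psi^a)_+,|\theta^a|\rangle+\sqrt t\,\|\psi^a\|+\mathcal L^{-1/2}|\langle\psi^a,z\rangle|.$$

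A random index is described by its conditional probabilities $q_a(\xi)$. The set of all such $q$ is convex and weakly compact in $L_2$ of the Gaussian measure. The function $\mathbb E\sum_aq_a(\xi)H_a(\psi,\xi)$ is affine and weakly continuous in $q$, and convex and continuous in $\psi$. Under these conditions the minimax theorem of Sion (1958) allows the infimum over $\psi$ and the maximum over $q$ to be interchanged.

By (12), (15) and (16), the infimum over $\psi$ is at most $(5+\sqrt2)\Delta$ for every $q$. There is therefore a single $\psi$ with

$$\mathbb E\max_aH_a(\psi,\xi)\le7\Delta. \tag{17}$$

*Step 5: the seminorm.* Put $\psi^0=0$ and define

$$\phi^{ab}=\min\{g,\max(\psi^a,\psi^b)\},\qquad N(z)=\max_{0\le a,b\le m}|\langle\phi^{ab},z\rangle|.$$

The vector $g-\phi^{ab}$ is nonnegative and is dominated by both $(g-\psi^a)_+$ and $(g-\psi^b)_+$. Thus (17) gives $|\langle g-\phi^{ab},\theta^a-\theta^b\rangle|\le14\Delta$, which proves (9) for the chosen points. It also gives $\|\phi^{ab}\|\le7\sqrt2\,\Delta t^{-1/2}$, which proves (10).

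For (11) we use the Sudakov–Fernique inequality. It says that if the increments of one centered Gaussian family have variances no larger than those of another, then its expected maximum is no larger (Vershynin (2018), Theorem 7.2.11). Here

$$\|\phi^{ab}-\phi^{a'b'}\|^2\le\|\psi^a-\psi^{a'}\|^2+\|\psi^b-\psi^{b'}\|^2.$$

We compare with $\langle\psi^a,\xi\rangle+\langle\psi^b,\xi'\rangle$, where $\xi'$ is an independent copy of $\xi$. By (17), this gives $\mathbb E\max_{a,b}\langle\phi^{ab},\xi\rangle\le14\Delta\sqrt{\mathcal L}$. Since $\phi^{00}=0$ and $\xi$ is symmetric, (11) follows.

Finally, apply this construction to the initial segments of a sequence that is dense in $\Theta$. By (10), a subsequence of the resulting seminorms converges locally uniformly. The limit is a seminorm satisfying (10). It satisfies (9) by continuity and (11) by Fatou's lemma. □

## 4 Adaptive estimator

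We now apply the residual method with the seminorms of Theorem 3.1. The level is selected as in Lepskii (1990), by requiring agreement with all higher levels.

**Lemma 4.1** *Let $\Theta_1\subset\Theta_2\subset\cdots\subset\mathbb R^n$ be nonempty, $\Delta_j=2^j\Delta_0>0$ and $\mathcal L\ge1$. Suppose that for every $j$ a seminorm $N_j$ satisfies (9)–(11) with $\Theta=\Theta_j$, $\Delta=\Delta_j$ and $t=j$. Then there is an estimate $\hat\theta$ based on $Y=\theta+\xi$ such that*

$$\sup_{\theta\in\Theta_j}\mathbb E\langle g,\hat\theta-\theta\rangle^2\le c\,\Delta_j^2\mathcal L,\qquad j\ge1,$$

*where $c$ is an absolute constant.*

**Proof** Put $\delta_j=48\Delta_j\sqrt{\mathcal L}$. A function of $\xi$ with Lipschitz constant $\lambda$ exceeds its mean by more than $u$ with probability at most $\exp(-u^2/(2\lambda^2))$ (Boucheron, Lugosi and Massart (2013), Theorem 5.6). Hence (10) and (11) imply

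$$\mathbb P\{N_j(\xi)>\delta_j\}\le e^{-2j}. \tag{18}$$

By (10), $\|z\|_{(j)}=\sup_{i\ge j}N_i(z)/\delta_i$ is a continuous seminorm. Define

$$\hat\jmath=\min\big\{j:\ \|Y-\vartheta\|_{(j)}<2\ \text{ for some }\vartheta\in\Theta_j\big\}.$$

Let $\hat\theta$ be the first such $\vartheta$ in a fixed dense sequence in $\Theta_{\hat\jmath}$. Put $\hat\theta=0$ if no level qualifies.

Let $\theta\in\Theta_j$, and let $J$ be the smallest $i\ge j$ with $\|\xi\|_{(i)}\le1$. By (18), $J$ is almost surely finite, and $\mathbb P\{J=i\}\le e^{-2(i-1)}$ for $i>j$.

The true $\theta$ qualifies at level $J$, so $\hat\jmath\le J$. Both $\theta$ and $\hat\theta$ therefore belong to $\Theta_J$, and $N_J(\hat\theta-\theta)\le3\delta_J$. By (9), $|\langle g,\hat\theta-\theta\rangle|\le4\delta_J$. Since $4<e^2$,

$$\mathbb E\delta_J^2\le\delta_j^2\Big(1+\sum_{i>j}4^{i-j}e^{-2(i-1)}\Big)\le c\,\delta_j^2.\qquad\square$$

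**Theorem 4.1** *Let Assumptions 1 and 2 hold. Let $r:\mathcal W\to(0,\infty)$ be bounded away from zero, and let $\Gamma$ be given by (4). Then*

$$\tfrac14\Gamma^2\le C^*(\mathcal W,r)\le cD^4\,\Gamma^2\ln(4n), \tag{19}$$

*where $c$ is an absolute constant.*

**Proof** Suppose that $\mathcal R[T;W]\le Cr^2(W)$ for all $W\in\mathcal W$. Every $W$ contains $0$, so $\mathbb E_0T^2\le Cr_0^2$. Lemma 3.1 gives

$$\Omega(W_j,j)\le\sqrt C\,(r_j+e^{j/2}r_0)\le2\sqrt C\,r_j,$$

which proves the lower bound.

For the upper bound we may assume $0<\Gamma<\infty$, since $\Gamma=0$ forces $\ell_f$ to vanish on every $W$. Put $\Delta_j=D^2\Gamma r_j$. By Lemma 2.1, $\Omega^\circ(\Theta(W_j),j)\le\Delta_j$.

If $\theta\in\Theta(W_j)$, then $|\theta|\mathbf 1_{I\setminus K}$ belongs to $\Theta(W_j)$ and has norm at most $1$. The point mass at this vector has energy at most $e$, and therefore

$$\sum_{k\notin K}g_k|\theta_k|\le\Delta_j. \tag{20}$$

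Let $\Theta_j\subset\mathbb R^K$ consist of the restrictions to $K$ of the vectors in $\Theta(W_j)$. These sets are nested and solid, and solidity gives $\Omega^\circ(\Theta_j,j)\le\Delta_j$. Theorem 3.1 supplies the seminorms required in Lemma 4.1, with $\mathcal L=\ln(4n)$.

By that lemma and (20), the estimate $T=\sum_{k\in K}g_k\hat\theta_k$ satisfies $\mathcal R[T;W_j]\le c\Delta_j^2\ln(4n)$ for all $j$. Each $W\in\mathcal W$ lies in some $W_j$ with $r_j\le2r(W)$, and (19) follows. □

**Corollary 4.1** *In Example 1(a), let Assumptions 1 and 2(i) hold, and let all members of $\mathcal W$ lie in the fixed ball $W(v)$. Then, for small $\varepsilon$ and all targets bounded away from zero,*

$$\tfrac14\Gamma^2\le C^*(\mathcal W,r)\le c\,\Gamma^2\ln\ln\varepsilon^{-1}.$$

*The constant $c$ does not depend on $\varepsilon$, $f$, $\mathcal W$ or $r$.*

**Proof** Assumption 2(ii) holds with $n=O(\ln^d\varepsilon^{-1})$. □

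**Corollary 4.2** *Let Assumptions 1 and 2 hold for a single set $W$, convex or not. Then*

$$\tfrac1{16}\Omega^2(W,1)\le\mathcal R^*[W]\le cD^4\,\Omega^2(W,1)\ln(4n).$$

**Proof** Take $r(W)=1$. By (6) for $\Omega$, we have $\Gamma=\Omega(W,1)/2$. □

In particular, Corollary 4.2 determines the minimax risk within a factor $O(\ln n)$ for every linear functional and every family of supports in Example 1(b).

**Remark 4.1** Solidity cannot be omitted. Let $X=\mathbb R^2$, let $A$ be the identity, and take $\varepsilon=1$, $\ell_f(x)=x_2/\delta$ and $W=\{x:|x_2|=\delta|x_1|\}$. For admissible $\rho$ we have $\int|x_1|d\rho\le\mathbb E_0[|y_1|p_\rho]\le\sqrt e$, so $\Omega(W,1)\le\sqrt e$. However, the two points $(\delta^{-1},\pm1)$ show that $\mathcal R^*[W]\ge c\delta^{-2}$.

**Remark 4.2** We do not know whether the factor $\ln(4n)$ in (19) can be removed in general. We also make no claim that the estimator of this section can be computed efficiently.

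## 5 Monotone weights in several scales

In this section we work in Example 1(a) with $I=\mathbb N_0^d$, and obtain upper and lower bounds of the same order. Write $|k|=\sum_ik_i$.

**Assumption 3** *There are constants $c_0\ge1$ and $q_2\ge q_1>1$, and numbers $G_k$ with $G_0=1$, such that*

$$c_0^{-1}G_k\le\|f_k\|/\alpha_k\le c_0G_k,\qquad\alpha_k\ge c_0^{-1}q_2^{-|k|}.$$

*Increasing one coordinate of $k$ by $1$ multiplies $G_k$ by a factor in $[q_1,q_2]$.*

Fix weights $v$ as in (5) such that $B^2=\sum_k\|f_k\|^2/v_k^2<\infty$. Let $\mathcal M$ be the collection of all balls $W(w)$ for which $w$ is nondecreasing in each coordinate of $k$, $w\ge v$, and $w_0=v_0$.

**Example 2** Let $X=L_2(\mathbb T^d)$, and let $L_i$ multiply the Fourier coefficient with frequency $\nu$ by $1+|\nu_i|$. Let $\ell_f(x)=x(t_0)$. Suppose that $\|Ax\|$ is equivalent to the Sobolev norm of $x$ of order $-\beta$, where $\beta\ge0$. Then Assumptions 1 and 3 hold with

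$$\alpha_k=2^{-\beta\max_ik_i},\qquad G_k=2^{|k|/2+\beta\max_ik_i},$$

and $B<\infty$ for $\mu>d/2$.

Below, $c$ and $c'$ denote positive constants that may change from line to line. They depend only on $d$, $\mu$, $M$, $B$, $\sup_k\alpha_k$ and the constants in Assumptions 1 and 3.

**Theorem 5.1** *Let Assumptions 1 and 3 hold, let $B<\infty$, and put $p=\max\{1,d/2\}$. The following statements hold for all sufficiently small $\varepsilon$.*

*(i) There is one estimate $T$ such that every solid set $W$ with finite minimax risk, on which the series for $\ell_f$ converges absolutely, satisfies*

$$\mathcal R[T;W]\le c\,\bar R\,\ln^p(e\bar R/\varepsilon^2),\qquad\bar R=\max\{\mathcal R^*[W],\varepsilon^2\}.$$

*(ii) The price of adaptation over $\mathcal M$ satisfies*

$$c'(\ln\varepsilon^{-1})^p\le C^*(\mathcal M)\le c(\ln\varepsilon^{-1})^p.$$

*(iii) Every finite subcollection $\mathcal W\subset\mathcal M$ satisfies $C^*(\mathcal W)\le c\ln(|\mathcal W|/\varepsilon)$.*

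The thresholds in the proof of (i) and the random supports in the proof of (ii) are adapted from work on sparse vectors (Cai and Low (2004), Collier et al. (2017, 2018)).

**Proof** (i). Divide the functional by $\min_kg_k$, which is of order $\varepsilon$. In these units put $I_m=\{k:2^{m-1}\le g_k<2^m\}$ for $m\ge1$. If $k\in I_m$, then $|k|\le cm$. Once $k_1,\dots,k_{d-1}$ are fixed, only boundedly many values of $k_d$ are possible. Thus $|I_m|\le cm^{d-1}$.

Let $s_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$. For $j\ge1$ put $u=2^{-j}j^{1-p/2}$ and

$$\lambda_k=ug_k+2\sqrt{\ln(1+j^d16^{-l})},\qquad k\in I_{j-l},\quad0\le l<j.$$

Define

$$T_j=\sum_{k:\,g_k<2^j}g_ks_{\lambda_k}(Y_k),\qquad V_j=\sum_{k:\,g_k<2^j}g_ks_{\lambda_k}(\xi_k).$$

We first bound $T_j-\ell_f(x)-V_j$. Suppose that $\theta\in\Theta(W)$ and $\omega(W)<2^j$, and put $S=\{k:|\theta_k|\ge2^{-j}g_k\}$.

Every finite $F\subset S$ satisfies $\|g\mathbf 1_F\|<2^j$. Otherwise the unit vector $g\mathbf 1_F/\|g\mathbf 1_F\|$ would be dominated by $|\theta|$ and would give $\omega(W)\ge2^j$.

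Every finite $F$ disjoint from $S$ satisfies $b:=\sum_Fg_k|\theta_k|<2^j$. Indeed, $\|\theta\mathbf 1_F\|^2\le2^{-j}b$, so otherwise the vector $(2^j/b)^{1/2}|\theta|\mathbf 1_F$ would give the same contradiction.

It follows that $S\subset I_1\cup\dots\cup I_j$ and

$$\sum_{k\in S}g_k^2\le4^j,\qquad|S\cap I_{j-l}|\le4^{l+1},\qquad\sum_{k\notin S}g_k|\theta_k|\le2^j.$$

Since $|s_\lambda(\theta_k+\xi_k)-\theta_k-s_\lambda(\xi_k)|\le\min\{|\theta_k|,2\lambda\}$, we obtain

$$|T_j-\ell_f(x)-V_j|\le2^j+2u4^j+16\cdot2^j\sum_{l\ge0}2^l\sqrt{\ln(1+j^d16^{-l})}\le c\,2^jj^{p/2}. \tag{21}$$

The last sum is $O(j^{d/4})$, because its terms decay geometrically on both sides of $2^l=j^{d/4}$.

Next we bound $V_j$. Let $\varphi$ be the standard normal density. For $0\le h\le\lambda$, the inequality $\cosh z-1\le z^2e^z/2$ for $z\ge0$ gives

$$\mathbb Ee^{\pm hs_\lambda(\xi_k)}=1+2\int_0^\infty(\cosh hz-1)\varphi(z+\lambda)\,dz\le1+\tfrac12h^2e^{-\lambda^2/2}.$$

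Apply this with $h=ug_k\le\lambda_k$. Then

$$\ln\mathbb Ee^{\pm uV_j}\le c\,u^2j^{d-1}\sum_{l\ge0}\frac{4^{j-l}}{(1+j^d16^{-l})^2}\le c\,u^24^jj^{d/2-1}\le cj.$$

Note that $j/u=2^jj^{p/2}$. By Markov's inequality and (21), there are numbers $\delta_j=c2^jj^{p/2}$ such that

$$\mathbb P\{|T_j-\ell_f(x)|>\delta_j\}\le2e^{-3j}\qquad\text{whenever }\omega(W)<2^j. \tag{22}$$

Let $\hat\jmath$ be the smallest $j$ for which the intervals $[T_i-\delta_i,T_i+\delta_i]$, $i\ge j$, have a common point. Put $T=T_{\hat\jmath}$, with $T=0$ if there is no such $j$.

Fix the smallest $j\ge1$ with $\omega(W)<2^j$. Let $J\ge j$ be the first level from which all the intervals contain $\ell_f(x)$. Then $\hat\jmath\le J$ and $|T-\ell_f(x)|\le3\delta_J$. By (22), $J$ is almost surely finite and

$$\mathbb E\delta_J^2\le\delta_j^2+2\sum_{i>j}\delta_i^2e^{-3(i-1)}\le c\,4^jj^p.$$

Returning to the original units and using (8) proves (i).

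(ii). For small $\varepsilon$ and $W\in\mathcal M$, the set $\Theta(W)$ contains the unit vector with index $0$. Hence (8) gives

$$c\varepsilon^2\le\mathcal R^*[W]\le B^2, \tag{23}$$

and the upper bound follows from (i).

For the lower bound put $m=\lfloor c_*\ln\varepsilon^{-1}\rfloor$, where $c_*>0$ will be chosen small, and let $G=(eq_2^d)^m$. For each $(k_1,\dots,k_{d-1})\in\{0,\dots,m-1\}^{d-1}$, choose the largest $k_d$ with $G_k\le G$. The resulting set $H$ has $m^{d-1}$ elements. Each of them satisfies $G/q_2<G_k\le G$ and $|k|\le cm$.

For $S\subset H$, let $S^\downarrow$ consist of $0$ and all indices dominated by some member of $S$. Put $w_k=v_k$ on $S^\downarrow$ and $w_k=v_k/\varepsilon$ elsewhere. These weights are monotone and define a ball $W^S\in\mathcal M$.

On $W^S$ the estimate $\sum_{k\in S^\downarrow}g_kY_k$ has bias at most $\varepsilon B$. Moreover, $\sum_{k'\le k}G_{k'}^2\le(1-q_1^{-2})^{-d}G_k^2$. Therefore

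$$\mathcal R^*[W^S]\le c\varepsilon^2(1+|S|G^2). \tag{24}$$

Let $S$ be uniformly distributed over the subsets of $H$ with $s$ elements, and put $\theta=\lambda\mathbf 1_S$. For $d\le2$ take $s=1$ and $\lambda^2=m$, so that the energy is at most $e^m$. For $d\ge3$ take $s=\lfloor m^{d/2}\rfloor$ and $\lambda^2=\ln2$. With $S'$ an independent copy of $S$, the energy is then

$$\mathbb E\,2^{|S\cap S'|}=\mathbb E\sum_{F\subset S}\mathbf 1\{F\subset S'\}\le\Big(1+\frac s{m^{d-1}}\Big)^s\le e^m.$$

In both cases $\lambda^2s$ is of order $m^p$. Also $\theta\in\Theta(W^S)$ if $c_*$ is small enough, because

$$\sum_{k\in S}(D\varepsilon\lambda v_k/\alpha_k)^2\le c\varepsilon^2m^pe^{cm}\le1.$$

Suppose that $\mathcal R[T;W]\le C\mathcal R^*[W]$ for all $W\in\mathcal M$. By (24) with $S=\emptyset$, we have $\mathbb E_0T^2\le cC\varepsilon^2$. Apply Lemmas 2.1 and 3.1, with $t=m$, to the union of the balls $W^S$ with $|S|=s$. This gives

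$$c'\varepsilon\lambda sG\le\sqrt C\,\varepsilon\big(\sqrt s\,G+e^{m/2}\big)\le2\sqrt C\,\varepsilon\sqrt s\,G.$$

Thus $C\ge c'm^p$.

(iii). Put $r^2(W)=\mathcal R^*[W]$, and take $K$ as described after Assumption 2. For $W=W(w)$, the set $\Theta(W)$ is the ellipsoid with semiaxes $\tau_k=\alpha_k/(D\varepsilon w_k)$. Define

$$S_W=\{k\in K:\tau_k\ge1\},\qquad\gamma_W^2=\sum_{k\in K}g_k^2\min\{1,\tau_k^2\}.$$

The vector with coordinates $g_k\min\{1,\tau_k^2\}/\gamma_W$, $k\in K$, belongs to $\Theta(W)$ and has norm at most $1$. Hence $\gamma_W\le\omega(W)\le cr(W)$. Furthermore, $\|g\mathbf 1_{S_W}\|\le\gamma_W$, and every $\theta\in\Theta(W)$ satisfies

$$\sum_{k\in K\setminus S_W}g_k|\theta_k|\le\gamma_W,\qquad\sum_{k\notin K}g_k|\theta_k|\le\omega(W).$$

Let $N_j(z)$ be the maximum of $|\sum_{k\in S_W\cup S_{W'}}g_kz_k|$ over $W,W'\in\mathcal W$ with $r(W),r(W')\le r_j$. On the sets $\Theta_j$ from the proof of Theorem 4.1,

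$$|\langle g,\theta-\theta'\rangle|\le N_j(\theta-\theta')+cr_j.$$

In addition,

$$N_j(z)\le c\min\{r_j,B\}\|z\|,\qquad\mathbb EN_j(\xi)\le cr_j\sqrt{\ln(2|\mathcal W|)}.$$

By (23), $\sqrt j\min\{r_j,B\}\le cr_j\sqrt{\ln\varepsilon^{-1}}$ for all $j$. Lemma 4.1 therefore applies with $\mathcal L=1$ and $\Delta_j=cr_j\sqrt{\ln(|\mathcal W|/\varepsilon)}$, and (iii) follows. □

For $d\ge3$, parts (ii) and (iii) show that the price of adaptation over $\mathcal M$ exceeds, by an unbounded factor, the price over every subcollection whose size is polynomial in $\varepsilon^{-1}$. This happens already for estimating a function at a point from direct observations.
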